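\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}
\def\hmu{\hat{\mu}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Aliasing in Non-Stationary Sampling\\ of Dynamic Network Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mechanism of a growing network is often measured by fixing a snapshot, letting the network grow for a while, and recording how many new edges the vertices of each degree receive on average. Magner and Szpankowski based a goodness of fit test on this idea of \emph{non-stationary sampling}, using windows proportional to the size of the network. Degrees change during such a window, so the measured profile is a distorted image of the attachment rule. We ask whether the distortion can be undone. We prove that the profile of a concave rule $f$ is unambiguous if and only if $\sum_k f(k)^{-2}=\infty$. Among monotone rules, the threshold moves from square-root growth to linear growth. In particular, we exhibit increasing, nonlinear rules that are measured, at every degree, as exactly linear preferential attachment. We determine how far from preferential attachment a rule with its profile can be, and we show that two incommensurable windows remove the ambiguity.
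\end{abstract}

\section{Introduction}

Many models of growing networks postulate that a new vertex attaches to an old vertex of degree $k$ with probability proportional to some function $f(k)$. Much of the direct evidence for such models comes from a measurement proposed by Jeong, N\'eda and Barab\'asi \cite{JNB}. One records the degrees at some time, observes a window of later arrivals, and treats these arrivals as if they had all been drawn from one distribution. Magner and Szpankowski \cite{MS} call this \emph{non-stationary sampling}. They build a goodness of fit test from it, with windows of length $\Theta(n)$ in a network of size $n$, and they raise the issue of how general the technique is.

With windows this long, the technique makes two kinds of error. The first is noise, since a typical vertex receives only $O(1)$ edges. It disappears when one averages over vertices of equal degree. The second is systematic, since a vertex whose degree changes inside the window is still credited to its old degree. It does not disappear as the network grows. This suggests a basic question: \emph{once the noise is gone, does the output of non-stationary sampling determine the mechanism?}

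\paragraph{Related work}
The guarantee in \cite{MS} applies to two models whose distortion exceeds the sum of their \emph{non-stationary sampling radii}. These radii combine both kinds of error, so they do not show whether the systematic error destroys information. The original proposal \cite{JNB} calls for short windows, and it reports rules $k^\alpha$ with $\alpha$ between $0.79$ and $1.05$. The trade-off between bias and variance in the choice of window is discussed in \cite{PSS}. Sheridan and Onodera \cite{SO} argue from citation data that an insufficiently accurate measurement made a nonlinear rule look linear. We are not aware of an earlier result on whether the limit of the windowed measurement determines the rule. Other statistics do estimate the rule consistently \cite{GVCH}; our subject is the information retained by this particular one.

Aliasing of continuous-time systems observed at equally spaced times is classical \cite{Phillips}. The deterministic counterpart of our problem is to embed a map of the line in a flow. There, Abel's equation leaves a periodic function free, and convexity assumptions can remove this freedom \cite{KCG}. Our problem also resembles inverse parabolic problems with data at a final time \cite{Isakov}, from which we borrow the device of differentiating the equation in time. We use the continuous-time embedding and the limiting degree distribution of Rudas, T\'oth and Valk\'o \cite{RTV}. Finally, the series $\sum_k f(k)^{-2}$ is known to govern the existence of a persistent hub \cite{DM,BB}. There, as here, it enters as the total variance of the waiting times of a vertex.

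\paragraph{Our contributions}
We answer the question for the profiles of all concave rules, including uniform, sublinear and affine attachment. The competing rule need not be concave, monotone or regular. For $f(k)\propto k^\alpha$, the answer is as follows.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & $0\le\alpha\le 1/2$ & $1/2<\alpha<1$ & $\alpha=1$\\
\midrule
one window, all rules & unique & ambiguous & ambiguous\\
one window, nondecreasing rules & unique & unique & ambiguous\\
two incommensurable windows & unique & unique & unique\\
\bottomrule
\end{tabular}
\end{center}

For linear preferential attachment we give an explicit recursion for other rules with the same profile. We also show that, for a window of $cn$ steps with $c\le1$, the largest distortion between preferential attachment and such a rule is $\Theta(c^2n)$, in the distortion measure of \cite{MS}.

The main idea is to wrap the window into a circle. To a rule with a given profile we associate one density on this circle for each degree. Up to summable errors, the density at degree $k$ is the one at degree $k+1$ convolved with an exponential waiting time. A periodic pattern placed at infinite degree is therefore erased if the waiting times have infinite total variance, and it survives otherwise.

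\subsection{Organization of the paper}
Section~\ref{sec:setting} defines the profile and poses the problem, and Section~\ref{sec:main} contains the results. All proofs are in Appendix~\ref{sec:proofs}.

\section{Formal problem setting}\label{sec:setting}

We consider models in which each new vertex brings one edge (the case $m=1$ of \cite{MS}). Sequences are indexed by $k\ge1$, and $\nabla\psi(k)=\psi(k+1)-\psi(k)$.

\begin{definition}[Attachment rule]
A \emph{rate sequence} is a positive sequence $g$ with $g(k)=O(k)$. It is \emph{admissible} if
\[
L_g(\lambda)=\sum_{k\ge1}\prod_{j=1}^k\frac{g(j)}{\lambda+g(j)}
\]
satisfies $1<L_g(\lambda)<\infty$ for some $\lambda>0$. In that case $L_g(\lambda)=1$ has a unique root $\lambda(g)$. A \emph{rule} is an admissible sequence with $\lambda(g)=1$.

In the model $M_g$, the graph $G_1$ is a single vertex, counted as having degree $1$. Given $G_{t-1}$, vertex $t$ attaches to $v\in[t-1]$ with probability proportional to $g(\deg_{t-1}(v))$.
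\end{definition}

Admissibility is the standard condition (M) of \cite{RTV}. The requirement $\lambda(g)=1$ only fixes the scale, because $g$ and $g/\lambda(g)$ define the same model.

Every positive concave sequence $f$ is admissible. Indeed, its slopes decrease to some $a\ge0$. An affine sequence $h$ of slope $b\geq 0$ has $L_h(\lambda)=h(1)/(\lambda-b)$ for $\lambda>b$. Comparison with affine sequences then shows that $L_f$ is finite on $(a,\infty)$ and tends to infinity as $\lambda\downarrow a$. In particular, a concave rule has $a<1$.

For admissible $g$ and $\lambda=\lambda(g)$, put
\[
p_g(k)=\frac{\lambda}{\lambda+g(k)}\prod_{j<k}\frac{g(j)}{\lambda+g(j)}.
\]
By \cite[Theorem 2(a)]{RTV}, this is a probability distribution, and the fraction of vertices of degree $k$ under $M_g$ converges almost surely to $p_g(k)$. Since $\sum_{j>k}p_g(j)=g(k)p_g(k)/\lambda$ is the $k$th term of $L_g(\lambda)$, we have
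\begin{equation}\label{eq:means}
\sum_k k\,p_g(k)=2,\qquad \sum_k g(k)p_g(k)=\lambda(g).
\end{equation}

We measure the difference between two models by the distortion of \cite{MS},
\[
d_n(M_f,M_g)=\sum_{t=1}^{n-1}\E_{G_t\sim M_g}\Big[d_{TV}\big(\Pr\nolimits_{M_f}[G_{t+1}\in\cdot\mid G_t],\ \Pr\nolimits_{M_g}[G_{t+1}\in\cdot\mid G_t]\big)\Big].
\]

\begin{definition}[Non-stationary sampling]
Fix a probe point $t$ and a relative \emph{width} $c>0$. For $v\in[t-1]$, let $H_{t,v}$ be the number of vertices in $[t,t+\lceil ct\rceil)$ that attach to $v$. The estimator of \cite{MS} is $\hmu_{t,v}=H_{t,v}/\sum_{u<t}H_{t,u}$. The \emph{empirical profile} $\hat K_t(k)$ is the average of $H_{t,v}$ over the vertices of degree $k$ in $G_{t-1}$.
\end{definition}

To describe its limit, let $X$ be the pure birth process that jumps from $k$ to $k+1$ at rate $g(k)$. Write $\E^g_k$ for expectation given $X_0=k$, and set $K^g_\tau(k)=\E^g_k[X_\tau]-k$. The \emph{profile} of a rule $g$ at width $c$, and its normalizing constant, are
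\[
K_{g,c}=K^g_{\log(1+c)},\qquad Z_{g,c}=\sum_k p_g(k)K_{g,c}(k).
\]

\begin{proposition}[What is measured]\label{prop:lln}
Let $f,g$ be rules and $c>0$. Under $M_g$, as $t\to\infty$, we have $\hat K_t(k)\to K_{g,c}(k)$ for each $k$, and $t^{-1}\sum_{v<t}H_{t,v}\to Z_{g,c}$, in probability. Moreover,
\[
\frac{d_n(M_f,M_g)}{n}\ \longrightarrow\ d(f,g):=\frac12\sum_k p_g(k)\left|g(k)-\frac{f(k)}{\sum_j p_g(j)f(j)}\right|,
\]
and $d(f,g)>0$ whenever $f\ne g$.
\end{proposition}

Thus the average of $t\hmu_{t,v}$ over the vertices of degree $k$ tends to $K_{g,c}(k)/Z_{g,c}$, while the quantity that it is meant to estimate tends to $g(k)$.

\paragraph{Problem statement:}
Call a sequence $K$ \emph{ambiguous} if there is a width at which two distinct rules both have profile $K$. By Proposition~\ref{prop:lln}, the two models are then at distortion $\Theta(n)$. We wish to decide which profiles of concave rules are ambiguous.

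\begin{example}
The affine rules are $f(k)=1+a(k-2)$ with $0\le a<1$. Uniform attachment is the case $a=0$, and preferential attachment is the case $a=1/2$. For these rules $\E_k^f[f(X_s)]=e^{as}f(k)$, so
\[
K_{f,c}(k)=f(k)\int_0^{\log(1+c)}e^{as}\,ds
\qquad\text{and}\qquad K_{f,c}/Z_{f,c}=f.
\]
Non-stationary sampling therefore reports an affine rule correctly at every width. No other concave rule has a profile proportional to itself (Lemma~\ref{lem:concave}).
\end{example}

\section{Main results}\label{sec:main}

We begin with the exact threshold for a single window.

\begin{theorem}[Square-root threshold]\label{thm:main}
Let $f$ be a concave rule, let $c>0$, and let $K=K_{f,c}$. Then $K$ is ambiguous if and only if $\sum_kf(k)^{-2}<\infty$. More precisely:
\begin{enumerate}[\rm (a)]
\item Suppose that $\sum_kf(k)^{-2}=\infty$. If $K_{g,c'}=K$ for a rule $g$ and a width $c'$, then $g=f$ and $c'=c$.
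\item Suppose that $\sum_kf(k)^{-2}<\infty$. For every $\eps>0$ there are a width $c'$ with $|c'-c|<\eps$ and two distinct rules $g_+,g_-$ with $\sup_k|g_\pm(k)/f(k)-1|<\eps$ such that
\[
K_{g_+,c'}=K_{g_-,c'}=K,\qquad Z_{g_+,c'}=Z_{g_-,c'}.
\]
\end{enumerate}
\end{theorem}

The rules in part (b) are obtained by adding oscillations to $f$. One might hope to exclude them by assuming that a larger degree is never a disadvantage. This works exactly up to linear growth.

\begin{theorem}[Linear threshold for monotone rules]\label{thm:mono}
Let $f$, $c$ and $K$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}[\rm (a)]
\item Suppose that $f(k)/k\to0$. If $K_{g,c'}=K$ for a nondecreasing rule $g$ and a width $c'$, then $g=f$ and $c'=c$.
\item Otherwise, the rules $g_\pm$ of Theorem~\ref{thm:main}(b) can be chosen nondecreasing.
\end{enumerate}
\end{theorem}

For a general concave $f$, we do not know whether one can take $c'=c$ and $g_-=f$ in these theorems. For affine $f$ one can, and the second rule is explicit.

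\begin{theorem}[Aliases of affine attachment]\label{thm:explicit}
Let $f(k)=1+a(k-2)$ with $0<a<1$, and let $c>0$. Let $\omega$ be a positive integer multiple of $2\pi/\log(1+c)$, and put $\zeta=a+i\omega$. For every sufficiently small $\eta>0$, the recursion
\begin{equation}\label{eq:alias}
B_1=\eta(1-\zeta),\qquad g(k)=f(k)-\omega\im B_k,\qquad B_{k+1}=\Big(1+\frac{\zeta}{g(k)}\Big)B_k
\end{equation}
defines a strictly increasing rule $g\ne f$. It satisfies $K_{g,c'}=K_{f,c'}$ and $Z_{g,c'}=Z_{f,c'}$ whenever $1+c'$ is a positive integer power of $1+c$.
\end{theorem}

For instance, take $a=1/2$ and $c=1$, and record the network at sizes $n,2n,4n,\dots$. Between any two of these snapshots, the limiting profile of $M_g$ is exactly that of preferential attachment. The next theorem determines how large such a hidden difference can be.

\begin{theorem}[Resolution at preferential attachment]\label{thm:res}
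Let $f(k)=k/2$. There are absolute constants $C_1,C_2>0$ such that, for all $c>0$,
\[
C_1\min(c,1)^2\ \le\ \sup\{d(f,g): g\text{ is a rule with }K_{g,c}=K_{f,c}\}\ \le\ C_2\min(c,1)^2 .
\]
\end{theorem}

\subsection{Removing the ambiguity}

\begin{theorem}[Several widths]\label{thm:two}
Let $f$ be a concave rule. Let $W$ be a set of widths such that $\{\log(1+c):c\in W\}$ is not contained in $h\Z$ for any $h>0$. If a rule $g$ satisfies $K_{g,c}=K_{f,c}$ for all $c\in W$, then $g=f$.
\end{theorem}

By Theorem~\ref{thm:explicit}, the condition on $W$ is also necessary when $f$ is affine and nonconstant. Two widths suffice if $\log(1+c_1)/\log(1+c_2)$ is irrational. This gives a reason to choose probe points at random, as is done in \cite{MS}. Two independent uniform probe points with a common window length $\theta n$ have limiting widths $\theta/U_1$ and $\theta/U_2$, with $U_1,U_2$ uniform on $[0,1]$. These satisfy the condition almost surely.

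Our negative results concern the average gain in each degree class, and nonlinear functions of the counts $H_{t,v}$ can carry more information. For example, the proof of Proposition~\ref{prop:lln} also shows that the fraction of degree-$k$ vertices with $H_{t,v}=0$ tends to $(1+c)^{-g(k)}$. In particular, we make no claim about the power of the total variation statistic of \cite{MS} against the rules constructed here.

\appendix
\section{Proofs}\label{sec:proofs}

The plan is as follows. Section~\ref{sec:birth} collects facts about birth processes, and Section~\ref{sec:circle} introduces the densities on the circle. Section~\ref{sec:rigid} shows that a rate sequence with the profile of $f$ and with $g/f\to1$ equals $f$. Each uniqueness theorem then reduces to proving $g/f\to1$ (Section~\ref{sec:unique}). Section~\ref{sec:construct} constructs ambiguous pairs by prescribing the density at a large degree. The last two sections treat affine rules.

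\subsection{Birth processes and the proof of Proposition~\ref{prop:lln}}\label{sec:birth}

For a rate sequence $g$, write $P^g_s\psi(k)=\E^g_k[\psi(X_s)]$. The process is dominated by a Yule process. Hence it has all moments, $K^g_s(k)=O(k)$ locally uniformly in $s$, and Kolmogorov's equations
\begin{equation}\label{eq:kolm}
\partial_sP^g_s\psi=g\,\nabla P^g_s\psi=P^g_s(g\nabla\psi)
\end{equation}
hold for polynomially bounded $\psi$. We use two further standard facts.
\begin{enumerate}
\item[(F1)] Suppose that $w_k'=g(k)(w_{k+1}-w_k)$ for all $k$, with $w_k(s)=O(k)$ uniformly on $[0,\tau]$. Then $w_k(s)=\E^g_k[w_{X_s}(0)]$ on $[0,\tau]$, because $u\mapsto w_{X_u}(s-u)$ is a martingale.
\item[(F2)] The value $P^g_s\psi(k)$ depends only on $g$ and $\psi$ at indices $\ge k$. For nondecreasing $\psi$, it is nondecreasing in $s$, in $k$ and in the rates, by monotone coupling.
\end{enumerate}
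By \eqref{eq:kolm}, the functions $y_k(s)=P^g_sg(k)$ satisfy, with $K=K^g_\tau$,
\begin{gather}
y_k'=g(k)(y_{k+1}-y_k),\label{eq:ode}\\
y_k(0)=g(k),\qquad \int_0^\tau y_k=K(k),\qquad y_k(\tau)=(1+\nabla K(k))\,y_k(0).\label{eq:bc}
\end{gather}
The last identity follows from the other two by integrating \eqref{eq:ode}.

\begin{proof}[Proof of Proposition~\ref{prop:lln}]
Let $N_k(t)$ be the number of vertices of degree $k$ in $G_t$. We have $N_k(t)/t\to p_g(k)$ almost surely, and $\sum_kkN_k(t)=2t-1$. By \eqref{eq:means} and Scheff\'e's lemma,
\begin{equation}\label{eq:scheffe}
\sum_kk\,|N_k(t)/t-p_g(k)|\to0\quad\text{almost surely}.
\end{equation}
In particular, the total weight $V_t=\sum_kg(k)N_k(t)$ satisfies $V_t/t\to1$. The total variation distance in the $t$th term of $d_n$ equals
\[
\frac12\sum_kN_k(t)\left|\frac{g(k)}{V_t}-\frac{f(k)}{\sum_jf(j)N_j(t)}\right|,
\]
which tends to $d(f,g)$ by \eqref{eq:scheffe}. Bounded convergence gives the limit of $d_n/n$. It vanishes only if $f$ and $g$ are proportional, and proportional rules are equal.

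Next, embed the tree in continuous time by letting each vertex of degree $k$ acquire a child at rate $g(k)$, independently of the others. The time spent with $j$ vertices is $E_j/V_j$, where the $E_j$ are independent standard exponentials. The duration of the window therefore tends in probability to $\tau=\log(1+c)$.

From the start of the window, the degrees of the old vertices evolve as independent copies of $X$. For fixed $s$, the average gain of the degree-$k$ vertices within time $s$ thus tends to $K^g_s(k)$, by the law of large numbers. The total gain of the vertices of degree above $D$ has conditional mean $O(\sum_{k>D}kN_k(t-1))$. With \eqref{eq:scheffe}, this shows that the total gain of all old vertices, divided by $t$, tends to $\sum_kp_g(k)K^g_s(k)$. Gains are monotone in $s$ and both limits are continuous in $s$. Taking $s=\tau\pm\eps$ and letting $\eps\to0$ completes the proof.
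\end{proof}

\subsection{Densities on the circle}\label{sec:circle}

From here through Section~\ref{sec:construct}, fix a concave rule $f$ and $\tau=\log(1+c)$. Put
\begin{gather*}
K=K^f_\tau,\qquad a_k=\nabla f(k),\qquad a=\lim_k a_k,\qquad \eps_k=\tau(a_k-a),\\
b_k=1+\nabla K(k),\qquad \beta_k=\tau^{-1}\log b_k,\qquad \omega=2\pi/\tau,\qquad J(x)=\int_0^\tau e^{xs}\,ds .
\end{gather*}
Note that $\eps_k\downarrow0$.

\begin{lemma}[Profiles of concave rules]\label{lem:concave}
The sequence $\beta_k$ is nonincreasing, and
\[
a\le\beta_k\le a_k,\qquad J(a)\le K(k)/f(k)\le J(a_k).
\]
In particular, $K$ is nondecreasing. If $K$ is proportional to $f$, then $f$ is affine.
\end{lemma}
\begin{proof}
Let $v_k(s)=P^f_sf(k)/f(k)$. From $\partial_sP_s^ff=P^f_s(f\nabla f)$ we get $e^{as}\le v_k(s)\le e^{a_ks}$. By \eqref{eq:bc}, $v_k(\tau)=b_k$ and $\int_0^\tau v_k=K(k)/f(k)$, which gives the bounds.

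By \eqref{eq:ode}, $v_k'=f(k+1)(v_{k+1}-v_k)+a_kv_k$. Since $v$ is bounded on $[0,\tau]$, the Feynman--Kac formula gives $v_k(\tau)=\E_k\exp\int_0^\tau a_{\tilde X_u}du$, where $\tilde X$ is the birth process with rates $f(\cdot+1)$. This is nonincreasing in $k$ by monotone coupling.

Finally, if $K$ is proportional to $f$, then $P^f_\tau f(1)=b_1f(1)=f(1)+a_1K(1)$. So the nonnegative variable $f(1)+a_1(X_\tau-1)-f(X_\tau)$ has mean zero under $\E_1^f$. As $X_\tau$ has full support, $f$ is affine.
\end{proof}

For $N\le\infty$, a \emph{solution of length $N$} consists of numbers $g(k)$ and positive continuous functions $y_k$ on $[0,\tau]$ that satisfy \eqref{eq:bc} for $k\le N$ and \eqref{eq:ode} for $k<N$, with our fixed $K$. Every rate sequence $g$ with $K^g_\tau=K$ gives a solution of infinite length.

For any solution, $e^{-\beta_ks}y_k(s)$ takes the same value at $0$ and at $\tau$. Let $\nu_k$ be this function, viewed on the circle $\R/\tau\Z$ and rescaled to have mean $1$. For a function $\phi$ on the circle and $q>0$, define
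\[
R_q\phi(s)=\int_0^\infty qe^{-qu}\phi(s-u)\,du,\qquad \hat\phi(n)=\frac1\tau\int_0^\tau\phi(s)e^{-in\omega s}ds .
\]
The operator $R_q$ is positive, and it multiplies $\hat\phi(n)$ by $(1+in\omega/q)^{-1}$. Put $q_k=g(k)+\beta_k$.

\begin{lemma}[Convolution structure]\label{lem:circle}
For a solution of length $N$ and finite indices $k\le l\le N$,
\begin{gather}
e^{-\eps_k}R_{q_k}\cdots R_{q_{l-1}}\nu_l\ \le\ \nu_k\ \le\ e^{\eps_k}R_{q_k}\cdots R_{q_{l-1}}\nu_l,\label{eq:conv}\\
|\log(g(k)/f(k))|\le2\|\log\nu_k\|_\infty+\eps_k .\label{eq:ratio}
\end{gather}
\end{lemma}
\begin{proof}
For $k<N$, let $z=e^{-\beta_ks}y_k$ and $\tilde z=e^{-\beta_ks}y_{k+1}$, both extended periodically from $[0,\tau)$. Then $z$ is continuous, and $z'+q_kz=g(k)\tilde z$ off $\tau\Z$. This equation has a unique periodic solution, so
\begin{equation}\label{eq:onestep}
z=\frac{g(k)}{q_k}R_{q_k}\tilde z .
\end{equation}
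Since $R_{q_k}$ preserves means, $\nu_k=R_{q_k}(\chi_k\nu_{k+1})$. Here $\chi_k$ is the function $e^{-(\beta_k-\beta_{k+1})s}$ on $[0,\tau)$, divided by its $\nu_{k+1}$-weighted average. Thus $|\log\chi_k|\le\tau(\beta_k-\beta_{k+1})$. Iterating, and using $\tau(\beta_k-\beta_l)\le\eps_k$, gives \eqref{eq:conv}.

By \eqref{eq:bc}, $g(k)=K(k)\nu_k(0)/\int_0^\tau e^{\beta_ks}\nu_k(s)\,ds$. Both $K(k)/f(k)$ and $J(\beta_k)$ lie in $[J(a),J(a_k)]$, and $J(a_k)\le e^{\eps_k}J(a)$. This gives \eqref{eq:ratio}.
\end{proof}

The next lemma bounds the amount of smoothing from below in terms of $K$ alone.

\begin{lemma}[Total smoothing]\label{lem:block}
Let $g$ be a rate sequence with $K^g_\tau=K$. Put $\kappa=\min(1,\omega/(2a_1))$, read as $1$ if $a_1=0$. Then
\[
S_k:=\sum_{j\ge k}\min(1,\omega^2/q_j^2)\ \ge\ \kappa^2\sum_{j\ge k}(1+2K(j))^{-2}.
\]
\end{lemma}
\begin{proof}
Let $\ell=\lceil2K(k)\rceil$ and $I=\{k,\dots,k+\ell-1\}$. By Markov's inequality, the process started at $k$ leaves $I$ by time $\tau$ with probability at most $1/2$. Its mean exit time $\sum_{j\in I}1/g(j)$ is therefore at least $\tau/2$.

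Since $q_j\le g(j)+a_1$, we have $\min(1,\omega/q_j)\ge\min(\kappa,\omega/(2g(j)))$. The sum of these terms over $I$ is at least $\min(\kappa,\omega\tau/4)=\kappa$. By Cauchy--Schwarz and the monotonicity of $K$,
\[
\sum_{j\in I}\min(1,\omega^2/q_j^2)\ge\frac{\kappa^2}{\ell}\ge\kappa^2\sum_{j\in I}(1+2K(j))^{-2}.
\]
Repeat the argument from $k+\ell$, and sum over the resulting blocks.
\end{proof}

\subsection{Rigidity at infinity}\label{sec:rigid}

\begin{proposition}[Rigidity]\label{prop:rigid}
If $g$ is a rate sequence with $K^g_\tau=K$ and $g(k)/f(k)\to1$, then $g=f$.
\end{proposition}
\begin{proof}
Let $\rho=g/f-1$ and $C=e^{3a_1\tau/2}$. Choose $k_0$ such that $3C\eps_{k_0}<1$ and $\|\rho\|:=\sup_{k\ge k_0}|\rho(k)|\le1/2$. We first work on the states $k\ge k_0$.

Write $P=P^g_\tau$, and define the Markov kernel $Q\psi=P(f\psi)/Pf$. Since $g\nabla f\le\frac32a_1f$, we have $Pf\le Cf$. By \eqref{eq:bc}, $Pg(k)=b_kg(k)$ and $P^f_\tau f(k)=b_kf(k)$. Setting $D=Pf-P^f_\tau f$, we obtain
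\[
P(\rho f)=Pg-Pf=(1+\rho)(Pf-D)-Pf=\rho\,Pf-(1+\rho)D .
\]
That is,
\begin{equation}\label{eq:harm}
\rho-Q\rho=(1+\rho)\,D/Pf .
\end{equation}

We now bound $D(k)$. Let $\psi(j)=f(j)-a_kj$. The two semigroups agree at time $\tau$ on the identity function, because the profiles agree. Hence $D(k)=(P^g_\tau-P^f_\tau)\psi(k)$. Differentiating $P^g_sP^f_{\tau-s}\psi$ in $s$ and using \eqref{eq:kolm}, we get
\[
D(k)=-\int_0^\tau P^g_s\big[\rho\,P^f_{\tau-s}h\big](k)\,ds,\qquad h(j)=f(j)(a_k-a_j).
\]
On $j\ge k$, the function $h$ is nonnegative and nondecreasing. Since $f\le2g$, fact (F2) gives $P^g_sP^f_{\tau-s}h(k)\le P^g_{2\tau-s}h(k)\le P^2h(k)$. So $|D(k)|\le\tau\|\rho\|P^2h(k)$. On the other hand,
\[
(\nabla f-Q^2\nabla f)(k)=\frac{1}{Pf(k)}\,P\Big[\frac{f}{Pf}\,Ph\Big](k)\ \ge\ \frac{P^2h(k)}{C\,Pf(k)} .
\]
Substituting into \eqref{eq:harm} yields
\[
|\rho-Q\rho|\le\tfrac32\tau C\|\rho\|\,(\nabla f-Q^2\nabla f)\qquad\text{on }k\ge k_0 .
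\]
Apply $Q^j$ and sum over $0\le j<n$. The right side telescopes, and $a\le\nabla f\le a_{k_0}$, so
\[
|\rho-Q^n\rho|\le3C\eps_{k_0}\|\rho\| .
\]
The chain with kernel $Q$ never decreases and has no absorbing state, so it tends to infinity. Hence $Q^n\rho\to0$ pointwise. We conclude that $\|\rho\|\le3C\eps_{k_0}\|\rho\|$, so $g(k)=f(k)$ for all $k\ge k_0$.

Finally, suppose that $g=f$ above some index $k$. With $T$ exponential of rate $g(k)$,
\[
K^g_\tau(k)=\E\big[(1+K^f_{\tau-T}(k+1))\mathbf 1_{T\le\tau}\big].
\]
The right side is strictly increasing in $g(k)$, and it equals $K(k)$ when $g(k)=f(k)$. So $g(k)=f(k)$, and downward induction completes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main}(a), \ref{thm:mono}(a) and \ref{thm:two}}\label{sec:unique}

\begin{lemma}[Uniqueness criterion]\label{lem:crit}
Let $g$ be a rate sequence with $K^g_\tau=K$. Suppose that, for every integer $n\ne0$,
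\[
\hat\nu_l(n)\prod_{j<l}(1+in\omega/q_j)^{-1}\to0\qquad\text{as }l\to\infty.
\]
Then $g=f$.
\end{lemma}
\begin{proof}
Fix $k$. For $n\ne0$, the $n$th Fourier coefficient of $R_{q_k}\cdots R_{q_{l-1}}\nu_l$ tends to $0$ as $l\to\infty$. For $l\ge k+2$ its modulus is at most $q_kq_{k+1}/(n\omega)^2$, since $|\hat\nu_l(n)|\le1$. So these functions tend to $1$ uniformly. Lemma~\ref{lem:circle} gives $\|\log\nu_k\|_\infty\le\eps_k$ and then $|\log(g(k)/f(k))|\le3\eps_k$. Now apply Proposition~\ref{prop:rigid}.
\end{proof}

For Theorems~\ref{thm:main}(a) and \ref{thm:mono}(a), suppose that $K_{g,c'}=K$, and put $\tau'=\log(1+c')$. The sequence $\tilde g=(\tau'/\tau)g$ satisfies $K^{\tilde g}_\tau=K$. If we show that $\tilde g=f$, then $\tau'/\tau=\lambda(\tilde g)=1$, and both conclusions follow. We therefore write $g$ for $\tilde g$ in the next two proofs.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
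By Lemma~\ref{lem:concave}, $1+2K(j)=O(f(j))$, so Lemma~\ref{lem:block} gives $S_1=\infty$. Hence $\prod_j|1+in\omega/q_j|=\infty$ for every $n\ne0$, and Lemma~\ref{lem:crit} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}(a)]
Since $g$ is nondecreasing, so is each $y_k$. Then \eqref{eq:bc} gives $\tau g(k)\le K(k)\le\tau b_kg(k)$. Here $a=0$, so $b_k\to1$ and $K(k)/f(k)\to\tau$. Thus $g/f\to1$, and Proposition~\ref{prop:rigid} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $\mathcal T=\{\log(1+c):c\in W\}$. Fix $\tau\in\mathcal T$, and define $\nu_l$ with respect to it. Given $n\ne0$, choose $\sigma\in\mathcal T$ outside $(\tau/|n|)\Z$, so that $e^{in\omega\sigma}\ne1$.

For $u\in\{\tau,\sigma\}$, identity \eqref{eq:bc} reads $P^g_ug=(1+\nabla K^f_u)g$. Apply $P^g_s$, and use Lemma~\ref{lem:concave} at time $u$. This gives
\[
e^{au}y_l(s)\le y_l(s+u)\le e^{a_lu}y_l(s)\qquad(s\ge0).
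\]
So shifting the function $e^{-as}y_l(s)$ by $\tau$ or by $\sigma$ multiplies it by $1+o(1)$, uniformly in $s$, as $l\to\infty$. The shift by $\tau$, together with $\beta_l\to a$, shows that on $[0,\tau+\sigma]$ this function is a constant multiple of $(1+o(1))\nu_l$. The shift by $\sigma$ then gives $\nu_l(s+\sigma)=(1+o(1))\nu_l(s)$ uniformly on the circle. Hence $(e^{in\omega\sigma}-1)\hat\nu_l(n)\to0$, and Lemma~\ref{lem:crit} applies.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main}(b) and \ref{thm:mono}(b)}\label{sec:construct}

Assume that $\sum_kf(k)^{-2}<\infty$. For $x$ in the unit sphere of $\R^3$ and $0<\eta\le1/18$, let
\[
\phi_x(s)=1+\eta\sum_{n=1}^3(2+x_n)\cos(n\omega s).
\]
This function has mean $1$, and $\|\log\phi_x\|_\infty\le18\eta$.

\paragraph{Step 1: finite solutions.}
Given $N$, let $y_N$ be the multiple of $e^{\beta_Ns}\phi_x(s)$ with integral $K(N)$, and put $g(N)=y_N(0)$. Given $y_{k+1}$, consider for $r>0$ the function
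\[
y(s)=re^{-rs}+\int_0^sre^{-r(s-u)}y_{k+1}(u)\,du .
\]
It is positive, and it solves $y'=r(y_{k+1}-y)$ with $y(0)=r$. Its integral over $[0,\tau]$ is
\[
1-e^{-r\tau}+\int_0^\tau(1-e^{-r(\tau-u)})y_{k+1}(u)\,du .
\]
As $r$ runs over $(0,\infty)$, this increases continuously and strictly from $0$ to $1+K(k+1)>K(k)$. Let $g(k)$ be the unique $r$ for which it equals $K(k)$, and let $y_k$ be the corresponding function.

We obtain a solution of length $N$ with $\nu_N=\phi_x$, which depends continuously on $x$. Extend $g$ by $g(k)=f(k)$ for $k>N$, and call the result $g^{N,x}$. By Lemma~\ref{lem:circle},
\begin{equation}\label{eq:apriori}
\|\log\nu_k\|_\infty\le\eps_k+18\eta\quad(k\le N),\qquad |\log(g^{N,x}(k)/f(k))|\le3\eps_k+36\eta .
\end{equation}

\paragraph{Step 2: limits.}
By \eqref{eq:apriori}, we have $y_k=O(K(k))=O(k)$ uniformly in $N,x,\eta$. By \eqref{eq:ode}, $y_k'$ is uniformly bounded for each fixed $k$. Every sequence of these solutions with $N\to\infty$ therefore has a subsequence along which each $y_k$ converges uniformly. The limit is a solution of infinite length, whose $g$ is a rate sequence. By (F1), it satisfies $y_k(s)=P^g_sg(k)$, so $K^g_\tau=K$.

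\paragraph{Step 3: closeness to $f$.}
Fix $\gamma>0$ with $e^{-3\gamma}>a$, and let $\mathcal B=\{g:\sup_k|\log(g(k)/f(k))|\le\gamma\}$. We claim that $g^{N,x}\in\mathcal B$ for all $x$, once $\eta$ is small enough and $N$ is large enough.

If not, the bound fails along a sequence with $\eta\to0$ and $N\to\infty$. By \eqref{eq:apriori}, the index at which it fails stays bounded. Step~2 then gives a limit $g\ne f$ with $K^g_\tau=K$ and $|\log(g(k)/f(k))|\le3\eps_k$. This contradicts Proposition~\ref{prop:rigid}. From now on, fix such a small $\eta$.

\paragraph{Step 4: matching the normalizations.}
For $g\in\mathcal B$ we have $L_f(e^\gamma\lambda)\le L_g(\lambda)\le L_f(e^{-\gamma}\lambda)$, term by term. Taking $\lambda=e^{-2\gamma}$ shows that $g$ is admissible, and the same inequalities give $|\log\lambda(g)|\le\gamma$. By dominated convergence, $\lambda(g)$ is continuous on $\mathcal B$ for pointwise convergence, and hence so is each $p_g(k)$. Since $\sum_kkp_g(k)=2$ and $K(k)=O(k)$, Scheff\'e's lemma shows that $Z(g)=\sum_kp_g(k)K(k)$ is continuous too.

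For large $N$, the map $x\mapsto(\lambda(g^{N,x}),Z(g^{N,x}))$ is thus a continuous map from the sphere to $\R^2$. By the Borsuk--Ulam theorem, it takes equal values at some antipodal points $\pm x^N$. Pass to a subsequence along which $x^N\to x$ and both solutions converge. The limits $h_\pm\in\mathcal B$ satisfy
\[
K^{h_\pm}_\tau=K,\qquad \lambda(h_+)=\lambda(h_-)=:\lambda,\qquad Z(h_+)=Z(h_-).
\]
Put $g_\pm=h_\pm/\lambda$ and $c'=e^{\lambda\tau}-1$. Then $g_\pm$ are rules with $K_{g_\pm,c'}=K$ and $Z_{g_+,c'}=Z_{g_-,c'}$. For small $\gamma$, they and $c'$ are as close to $f$ and $c$ as required.

\paragraph{Step 5: the two rules differ.}
Consider the solution of length $N$ with $\nu_N=\phi_x$, and let $n\in\{1,2,3\}$. By \eqref{eq:conv},
\[
\Big|\hat\nu_k(n)-\frac{\eta(2+x_n)}2\prod_{j=k}^{N-1}(1+in\omega/q_j)^{-1}\Big|\le e^{\eps_k}-1 .
\]
Since $q_j\ge e^{-\gamma}f(j)$, the modulus of the product lies between
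\[
\exp\Big(-\tfrac12n^2\omega^2e^{2\gamma}\sum_{j\ge k}f(j)^{-2}\Big)\quad\text{and}\quad1 .
\]
These bounds pass to the limits of Step~4. As $\sum_jf(j)^{-2}<\infty$, the densities of $h_\pm$ satisfy $|\hat\nu_k(n)|\to\eta(2\pm x_n)/2$ as $k\to\infty$. The densities are determined by the rate sequence, and $x\ne0$, so $h_+\ne h_-$. This proves Theorem~\ref{thm:main}(b).

\paragraph{Step 6: monotonicity.}
Suppose that $f(k)/k\not\to0$. Then $a>0$, and $\sum_kf(k)^{-2}<\infty$ holds automatically. Take $\eta$ so small that $\phi_x'+a\phi_x\ge0$ for all $x$. Then $y_N$ is nondecreasing, since $\beta_N\ge a$.

Suppose that $y_{k+1}$ is nondecreasing on $[0,\tau]$. Extend it from $[0,\tau)$ to a function $\bar y$ on $\R$ by $\bar y(s+\tau)=b_k\bar y(s)$. Since $y_{k+1}(\tau)=b_{k+1}y_{k+1}(0)\le b_ky_{k+1}(0)$, the extension is nondecreasing. Equation \eqref{eq:onestep} says that
\[
y_k(s)=\int_0^\infty g(k)e^{-g(k)u}\,\bar y(s-u)\,du .
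\]
So $y_k$ is nondecreasing, and $g(k)=y_k(0)\le\bar y(0)=g(k+1)$. By induction, $g^{N,x}$ is nondecreasing on $\{1,\dots,N\}$. The limits $g_\pm$ are therefore nondecreasing, which proves Theorem~\ref{thm:mono}(b).\qed

\subsection{Proof of Theorem~\ref{thm:explicit}}\label{sec:explicit}

Write $f(k)=a(k+\delta)$, where $\delta=1/a-2>-1$, and put $A_k=k+\delta-\re B_k$. Then $g(k)=aA_k+\re(\zeta B_k)$, and \eqref{eq:alias} gives
\begin{equation}\label{eq:A}
A_{k+1}=A_k+1-\frac{\re(\zeta B_k)}{g(k)}=\Big(1+\frac a{g(k)}\Big)A_k .
\end{equation}

We first show that the recursion is well defined. Let $\theta_k=|B_k|/A_k$ and $\theta^*=a/(16|\zeta|)\le1/16$. Call $k$ \emph{good} if $A_k>0$ and $\theta_k\le\theta^*$. For good $k$,
\begin{equation}\label{eq:good}
\tfrac12(k+\delta)\le A_k\le2(k+\delta),\qquad |g(k)-f(k)|\le|\zeta B_k|\le\frac{\theta_k}{8\theta^*}f(k).
\end{equation}
Thus $g(k)\ge\frac78f(k)$ and $A_{k+1}>0$. Also $\theta_{k+1}=\theta_k\,|1+i\omega/(g(k)+a)|$, so
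\begin{equation}\label{eq:theta}
\theta_k\le\theta_{k+1}\le\theta_k\exp(\omega^2/f(k)^2).
\end{equation}
Now $\sum_kf(k)^{-2}<\infty$, and $\theta_1\to0$ as $\eta\to0$. By induction, every $k$ is good when $\eta$ is small, and $\sup_k\theta_k\to0$ as $\eta\to0$. By \eqref{eq:good}, the increments $\nabla g(k)=a-\omega\im(\zeta B_k)/g(k)$ are then all positive for small $\eta$. Moreover $g(1)=f(1)+\eta\omega^2$, so $g\ne f$.

The rest of the proof uses only that every $k$ is good. By \eqref{eq:alias} and \eqref{eq:A}, the functions $w_k(s)=A_ke^{as}+\re(B_ke^{\zeta s})$ satisfy the hypotheses of (F1) on every bounded interval, with $w_k(0)=k+\delta$. Therefore
\[
\E^g_k[X_s]+\delta=e^{as}(k+\delta)+\re\big(B_k(e^{\zeta s}-e^{as})\big).
\]
The first term on the right is $\E^f_k[X_s]+\delta$. The second vanishes when $s$ is an integer multiple of $\log(1+c)$, so $K^g_s=K^f_s$ at these times.

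For $T$ an independent exponential variable of rate $\lambda$, we have $L_g(\lambda)=\E^g_1[X_T]-1$. So, for $\lambda>a$,
\[
L_g(\lambda)=L_f(\lambda)+\lambda\re\frac{i\omega B_1}{(\lambda-\zeta)(\lambda-a)}<\infty .
\]
At $\lambda=1$ the last term vanishes, because $B_1=\eta(1-\zeta)$. Since $a<1$, the sequence $g$ is admissible with $\lambda(g)=1$. Finally, the common profile is affine in $k$, and both degree distributions have mean $2$. So the normalizing constants agree as well.\qed

\subsection{Proof of Theorem~\ref{thm:res}}

Here $f(k)=k/2$ and $\tau=\log(1+c)$, and all implied constants are absolute. By \eqref{eq:means}, every rule $g$ satisfies $\sum_kp_g(k)f(k)=\sum_kp_g(k)g(k)=1$. Hence
\begin{equation}\label{eq:dPA}
d(f,g)=\frac12\sum_kp_g(k)|g(k)-f(k)|=1-\sum_kp_g(k)\min(f(k),g(k)).
\end{equation}

\paragraph{Upper bound.}
Since $d\le1$, we may assume that $\tau$ is smaller than a suitable absolute constant. Let $K_{g,c}=K_{f,c}$, and use the notation of Section~\ref{sec:circle}. We have $\eps_k=0$, $\kappa=1$ and $K(k)=(e^{\tau/2}-1)k\le\tau k$. Lemma~\ref{lem:block} gives
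\[
S_k\ge\int_k^\infty\frac{du}{(1+2\tau u)^2}=\frac1{2\tau+4\tau^2k}.
\]
The inequalities \eqref{eq:conv} are now equalities. Using $1+n^2x\ge(1+n^2)^x$ for $0\le x\le1$, we obtain
\[
|\hat\nu_k(n)|\le\prod_{j\ge k}(1+n^2\omega^2/q_j^2)^{-1/2}\le(1+n^2)^{-S_k/2}.
\]
When $S_k\ge2$, summing over $n\ne0$ gives $\|\nu_k-1\|_\infty=O(2^{-S_k/2})=O(S_k^{-2})$.

Let $k_*=\lfloor c_0/\tau^2\rfloor$, where $c_0$ is a small absolute constant. By \eqref{eq:ratio}, for $k\le k_*$,
\[
|\log(g(k)/f(k))|=O(\tau^2+\tau^4k^2),
\]
and the left side is at most $\log2$. Next,
\[
\log p_g(k)=-\log(1+g(k))-\sum_{j<k}\log(1+1/g(j)).
\]
The derivative of this expression in $\log g(k)$ has modulus at most $1$. Its derivative in $\log g(j)$, for $j<k$, is $1/(1+g(j))=O(1/j)$. Therefore, for $k\le k_*$,
\[
|\log(p_g(k)/p_f(k))|=O(\tau^2\log(2k)+\tau^4k^2).
\]
The numbers $p_f(k)f(k)=2/((k+1)(k+2))$ sum to $1$, so \eqref{eq:dPA} yields
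\[
d(f,g)\le\frac2{k_*+2}+\sum_{k\le k_*}\frac{O(\tau^2\log(2k)+\tau^4k^2)}{k^2}=O(\tau^2)=O(c^2).
\]

\paragraph{Lower bound.}
We use the construction of Section~\ref{sec:explicit}, with $a=1/2$ and $\delta=0$. Let $\omega$ be the least integer multiple of $2\pi/\tau$ that exceeds a large absolute constant. Then $\omega=O(1/\min(c,1))$. Put $k_*=\lceil\omega^2\rceil$.

Increase $\eta$ from $0$ until $\theta_{k_*}=e^{-8}\theta^*$. This value is reached. Indeed, as long as the indices $1,\dots,k_*$ are good, $\theta_{k_*}$ is continuous in $\eta$ and is the largest of $\theta_1,\dots,\theta_{k_*}$, while $\theta_1=\eta|1-\zeta|/(1-\eta/2)$ is unbounded on $(0,2)$. We have $\sum_{k\ge k_*}\omega^2/f(k)^2\le8$, so \eqref{eq:theta} shows that every $k$ is good. Thus $g$ is a rule with $K_{g,c}=K_{f,c}$. Moreover $\theta_k=\Theta(1/\omega)$ for $k\ge k_*$, and hence $\omega|B_k|=\Theta(k)$ for these $k$.

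For $k_*\le k\le2k_*$, the argument of $B_k$ advances at each step by
\[
\arctan\frac{\omega}{g(k)+1/2}=\Theta(1/\omega).
\]
Over this range it makes $\Theta(\omega)$ full turns, in small steps of comparable sizes. So $|\sin\arg B_k|\ge1/2$ for $\Omega(k_*)$ of these indices. At each of them, $|g(k)-f(k)|=\omega|\im B_k|=\Omega(k_*)$.

Finally, \eqref{eq:A} and the inequality $1+1/g\le(1+1/(2g))^2$ give
\[
p_g(k)\ge\frac1{1+g(k)}\Big(\frac{A_1}{A_k}\Big)^2=\Omega(k^{-3}).
\]
By \eqref{eq:dPA}, $d(f,g)=\Omega(k_*\cdot k_*\cdot k_*^{-3})=\Omega(\omega^{-2})=\Omega(\min(c,1)^2)$.\qed

\end{document}
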